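\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{Sensitivity of the $M^X/\text{semi-Markov}/1$ gap acceptance model\\ to the batch-size distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gap acceptance model of Abhishek, Boon and N\'u\~nez-Queija, vehicles on a minor road arrive in Poisson batches and must cross a Markov modulated Poisson stream. Without modulation, the batch size affects the mean delay only through its first two moments. We determine, up to a constant factor, how much the batch-size distribution can matter with modulation. Drivers may have constant, inconsistent or consistent behavior, and the critical gap takes finitely many positive values.

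Compare two batch sizes with finite second moments at the same vehicle flow. The supremum of the ratio of their mean sojourn times, over all major streams and stable flows, lies between $0.3K$ and $CK/p$. Here $K$ is the supremum of the ratio of their normalized truncated second moments, $C$ is a large absolute constant, and $p$ is the probability of the largest critical gap. For every load and every $\kappa>1$, we also construct two batch-size distributions that have \emph{all} moments equal, satisfy $\E[B^2]=\kappa\E[B]^2$, and give mean delays in a ratio of at least $\kappa-\varepsilon$ under a two-phase stream. For the sojourn time this order in $\kappa$ is optimal, even if only two moments are required to agree.
\end{abstract}

\section{Introduction}

Gap acceptance models describe a minor road whose drivers must wait for a long enough opening in a major stream of traffic; see Heidemann and Wegmann \cite{HW}. The length that a driver requires is the \emph{critical gap} $T$. It may be a constant (behavior B$_1$), be drawn anew at every attempt (inconsistent behavior, B$_2$), or be drawn once per driver (consistent behavior, B$_3$). To represent platoons, the major stream was modeled in \cite{ABMN} as a Markov modulated Poisson process (MMPP).

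Abhishek, Boon and N\'u\~nez-Queija \cite{ABN} added batch arrivals on the minor road and obtained the transforms of the waiting time $W$ and the sojourn time $S$ from the $M^X/\text{semi-Markov}/1$ queue. From a numerical example they concluded that the mean delay depends on the whole distribution of the batch size $B$. They also proposed an approximation for $\E[S]$, based on \cite{ABNht}, which uses only $\E[B]$ and $\E[B^2]$ and was very accurate in their test.

These findings leave open whether anything beyond the second moment matters much. The two distributions compared in \cite{ABN} have second moments $20$ and $25$. For B$_1$ and a major flow of $70$ vehicles per hour, the reported mean waiting times differ by $8.03$ seconds. The classical formula \eqref{eq:MXG1} for a Poisson major stream involves only two moments of $B$, and it gives the same difference.

The closest work on a question of this kind concerns the $M/G/K$ queue. Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ} proved a lower bound on the error of every approximation based on two moments of the service time, and Gupta and Osogami \cite{GO} conjectured tight bounds in terms of higher moments. For queues with modulated arrivals, the whole service-time distribution enters the second light-traffic coefficient of the mean workload; see Shmalo \cite{Sh} for a recent treatment. We know of no earlier two-sided bound on the effect of the batch-size distribution that is uniform over the modulating process, and of no example for this model in which all moments agree.

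This paper provides both. Throughout, batch sizes have finite second moments, $T$ takes finitely many positive values, and $p$ is the probability of the largest value, so that $p=1$ for B$_1$. Define
\begin{equation}\label{eq:K}
h_B(x)=\frac{\E[B\min(B,x)]}{\E[B]},\qquad K(B,B')=\sup_{x>0}\frac{h_B(x)}{h_{B'}(x)}.
\end{equation}
Let $S$ and $S'$ be the sojourn times for batch sizes $B$ and $B'$ at the same vehicle flow. Our first result (Theorems \ref{thm:upper} and \ref{thm:pair}) is that, for every pair $B,B'$ and each behavior type,
\begin{equation}\label{eq:main}
0.3\,K(B,B')\ \le\ \sup\frac{\E[S]}{\E[S']}\ \le\ \frac Cp\,K(B,B').
\end{equation}
The supremum is over all MMPPs and all stable flows, and $C$ is an absolute constant. Two phases suffice for the lower bound.

Our second result (Theorem \ref{thm:moments}) is an example. For any load $\rho\in(0,1)$, any $\kappa>1$ and any $\varepsilon>0$, there are a two-phase MMPP and batch sizes with
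\[
\E[B^k]=\E[B'^k]<\infty\quad\text{for all }k,\qquad \E[B^2]=\kappa\E[B]^2,
\]
for which both $\E[W]/\E[W']$ and $\E[S]/\E[S']$ are at least $\kappa-\varepsilon$. On the other hand, \eqref{eq:main} implies that two matching moments already keep $\E[S]/\E[S']$ below $C(1+\kappa)/p$. Thus, for a given critical gap distribution, the best approximation of $\E[S]$ from moments of $B$ has a worst-case error factor of order $\sqrt\kappa$, whether it uses two moments or all of them. These are worst-case statements. The examples use slowly switching phases, and our value of $C$ is much too large for numerical use.

Section \ref{sec:queue} proves a comparison theorem for a queue with arbitrary prescribed service epochs. Section \ref{sec:road} transfers it to the intersection. Section \ref{sec:examples} contains the examples and their consequences for approximations.

\section{A queueing model with prescribed service epochs}\label{sec:queue}

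The major road plays no role in this section. We fix the times at which customers can leave and study how the total delay changes with the batch-size distribution.

\subsection{Model description}

Batches arrive at the epochs of a Poisson process with rate $\lambda$. Their sizes are independent copies of a positive integer random variable $B$ with $\E[B^2]<\infty$. Let $A(t)$ be the number of customers arriving in $(0,t]$, let $r=\lambda\E[B]$ be the \emph{flow}, and put
\[
Z(t)=A(t)-rt,\qquad \nu=\lambda\,\P(B\in\cdot),\qquad V(y)=\int b\min(b,y)\,\nu(\dd b)=r\,h_B(y).
\]
The function $V$ is nondecreasing, and
\begin{equation}\label{eq:V}
V(y)\le ry,\qquad \int_{b\le y}b^2\,\nu(\dd b)\le V(y),\qquad \int_{b>y}b\,\nu(\dd b)\le \frac{V(y)}y .
\end{equation}
Two batch sizes $B$ and $B'$ are always compared at the same flow, and primes mark the quantities that belong to $B'$. With $K=K(B,B')$ we have $V\le KV'$. Also $1\le K<\infty$, because $h_B$ and $h_{B'}$ are bounded, nondecreasing and equal to $x$ for $x\le1$.

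Fix $H>0$ and a finite set of service epochs in $(0,H]$, of which $d(u)$ lie in $(0,u]$. Define
\begin{equation}\label{eq:Y}
Y(u)=\sup_{u\le v\le H}\{A(v)-A(u)-d(v)+d(u)\},\qquad \cL=\int_0^H\E[Y(u)]\,\dd u .
\end{equation}
If time is read from $H$ down to $0$, then $Y$ is the length of an initially empty queue that loses one customer, if there is one, at each service epoch. Hence $\cL$ is the expected total time that customers spend in this queue.

\subsection{Comparison of total delays}

We need three estimates for the centered input. Part (a) is a truncated form of Bennett's inequality \cite{Be}, and part (b) is in the spirit of Klass's estimates for expected absolute sums \cite{Kl}.

\begin{lemma}\label{lem:Z}
Let $t,y>0$.
\begin{itemize}
\item[(a)] $\P(\sup_{u\le t}Z(u)>y)\le t\,\nu(y/2,\infty)+(2e\,tV(y)/y^2)^2$.
\item[(b)] If $tV(y)\ge256y^2$, then $\E[(Z(t)-y)^+]\ge y$.
\item[(c)] If $tV(y)\le512y^2$, then $\P(Z(t)\ge2y)\ge\frac14\,t\,\nu[1024y,\infty)$.
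\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $x=tV(y)/y^2$. We may assume $x<1/2$. The first term bounds the probability of a batch larger than $y/2$ in $[0,t]$. If there is none, then $Z$ is at most the compensated sum $Z_1$ of the smaller batches. For $\theta>0$ and $b\le y/2$ we have $e^{\theta b}-1-\theta b\le(2b/y)^2e^{\theta y/2}$. Doob's inequality and \eqref{eq:V} give
\[
\P\Big(\sup_{u\le t}Z_1(u)>y\Big)\le\exp\big(-\theta y+4xe^{\theta y/2}\big).
\]
Choose $\theta$ so that $e^{\theta y/2}=1/(2x)$.

(b) Put $\ell=8y$. Let $f(z)=z^2/(4\ell)$ for $|z|\le2\ell$ and $f(z)=|z|-\ell$ otherwise. This function is convex and continuously differentiable, with $0\le f(z)\le|z|$. For $|z|\le\ell$,
\[
f(z+b)-f(z)-bf'(z)\ge\frac1{2\ell}\int_0^{\min(b,\ell)}(b-v)\,\dd v\ge\frac{b\min(b,\ell)}{4\ell}.
\]
Let $a=\E|Z(t)|$. Since $Z$ is a martingale, $\P(|Z(u)|\le\ell)\ge(1-a/\ell)^+$ for $u\le t$. By Dynkin's formula and $tV(\ell)\ge4\ell^2$,
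\[
a\ge\E[f(Z(t))]\ge\frac{tV(\ell)}{4\ell}\Big(1-\frac a\ell\Big)^+\ge\ell-a .
\]
Hence $\E[Z(t)^+]=a/2\ge2y$.

(c) By \eqref{eq:V}, the compensated sum of the batches of size at most $y$ has variance at most $512y^2$. It is therefore at least $-32y$ with probability at least $1/2$. The compensator of the other batches is at most $512y$. The number of batches of size at least $1024y$ is an independent Poisson variable with mean $n=t\,\nu[1024y,\infty)\le1/2$, so it is positive with probability at least $n/2$. When both events occur, $Z(t)\ge(1024-512-32)y\ge2y$.
\end{proof}

\begin{theorem}\label{thm:core}
There is an absolute constant $C_0$ such that, for every $H$, every set of service epochs, and any two batch sizes with finite second moments at the same flow,
\[
\cL\le C_0\,K(B,B')\,\cL' .
\]
\end{theorem}

\begin{proof}
We record how long the cumulative spare capacity stays in each range of values. Ranges in which it stays long enough for the fluctuations of $Z'$ to dominate are treated separately, by the stopping-time decomposition of Calder\'on and Zygmund \cite{CZ}. What remains is controlled by a functional that is linear in $V$.

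\emph{Step 1: spare capacity.} Put
\[
s(u)=d(u)-ru,\qquad U(u)=\inf_{u\le v\le H}s(v),\qquad F(u)=s(u)-U(u).
\]
Then $U$ is nondecreasing and $Y'(u)=\sup_{u\le v\le H}\{Z'(v)-Z'(u)-s(v)+s(u)\}$. Taking the expectation inside the supremum gives $\E[Y'(u)]\ge F(u)$, so
\begin{equation}\label{eq:F}
\int_0^HF(u)\,\dd u\le\cL'.
\end{equation}

Let $\tau$ be the image under $U$ of Lebesgue measure on $[0,H]$. In this proof, $I$ ranges over the dyadic intervals $[k2^j,(k+1)2^j)$ with $j,k\in\mathbb Z$, and $y$ ranges over their lengths. If $\tau(I)>0$, then $U^{-1}(I)$ is a time interval of length $\tau(I)$. Call its right endpoint $v_I$. For $u\in U^{-1}(I)$ with $u<v_I$ we claim that
\begin{equation}\label{eq:endpoint}
Y'(u)\ge Z'(v_I)-Z'(u)-|I|\quad\text{almost surely}.
\end{equation}
Indeed, $s\ge U\ge\sup I$ to the right of $v_I$, whereas $U<\sup I$ to its left. Every interval $[v,v_I]$ with $u\le v<v_I$ therefore contains a point where $s<\sup I$. Since $s(u)\ge\inf I$ and $Z'$ is almost surely continuous at $v_I$, the claim follows.

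\emph{Step 2: lower bounds for $\cL'$.} Call $I$ \emph{heavy} if $\tau(I)V'(|I|)\ge512|I|^2$. By \eqref{eq:V}, heavy intervals have length at most $rH/512$, so each lies in a maximal one. Let $\cH$ be the family of maximal heavy intervals, which are disjoint. Let $\cR$ be the family of dyadic intervals that are not contained in any heavy interval.

If $I\in\cH$ and $u$ is in the left half of $U^{-1}(I)$, then \eqref{eq:endpoint} and Lemma \ref{lem:Z}(b) give $\E[Y'(u)]\ge|I|$. Hence
\begin{equation}\label{eq:Pi}
\Pi:=\sum_{I\in\cH}|I|\,\tau(I)\le2\cL'.
\end{equation}
If $I\in\cR$ and $u\in U^{-1}(I)$, then \eqref{eq:endpoint} and Lemma \ref{lem:Z}(c) give
\[
\P(Y'(u)\ge|I|)\ge\tfrac14(v_I-u)\,\nu'[1024|I|,\infty).
\]
Exactly one interval of each length contains $U(u)$, and $\sum_yy\,1_{\{Y'(u)\ge y\}}\le2Y'(u)$. Taking expectations and integrating over $u$, we obtain
\begin{equation}\label{eq:light}
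\sum_{I\in\cR}|I|\,\tau(I)^2\,\nu'[1024|I|,\infty)\le16\cL'.
\end{equation}

\emph{Step 3: a functional that is linear in $V$.} Form the measure $\tilde\tau$ from $\tau$ by spreading the mass of each $I\in\cH$ uniformly over $I$. Then $\tilde\tau(I)=\tau(I)$ for $I\in\cR$, and
\begin{equation}\label{eq:w}
w(y):=\sum_{|I|=y}\tilde\tau(I)^2=\sum_{I\in\cR,\,|I|=y}\tau(I)^2+\sum_{I\in\cH,\,|I|\ge y}\tau(I)^2\frac y{|I|}.
\end{equation}
Splitting intervals in half shows that $w(y)\le w(2y)\le2w(y)$. Also $w\le H^2$. The function $\hat w(b)=\inf_yw(y)(1+b/y)$ is therefore nonnegative, bounded, nondecreasing and concave for $b>0$, and it satisfies
\begin{equation}\label{eq:what}
w(y)\le\max(1,y/b)\,\hat w(b)\qquad\text{for all }y\text{ and }b.
\end{equation}
Define
\[
\cE=\int b\,\hat w(b)\,\nu(\dd b),\qquad \cE'=\int b\,\hat w(b)\,\nu'(\dd b).
\]
For $b\ge1$ we can write $\hat w(b)=\int\min(b,x)\,\xi(\dd x)$, where the nonnegative measure $\xi$ is minus the second derivative of $\hat w$, plus an atom of mass $\hat w(0+)$ at $1$. Consequently
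\begin{equation}\label{eq:EE}
\cE=\int V\,\dd\xi\le K\int V'\,\dd\xi=K\cE'.
\end{equation}

To bound $\cE'$, let $y_b$ be the dyadic length with $1024y_b\le b<2048y_b$. Then $\hat w(b)\le2049\,w(y_b)$. In the last sum of \eqref{eq:w} we have $y_b\le\min(b,|I|)$, so
\[
\int b\,w(y_b)\,\nu'(\dd b)\le2048\sum_{I\in\cR}|I|\,\tau(I)^2\,\nu'[1024|I|,\infty)+\sum_{I\in\cH}\tau(I)^2\frac{V'(|I|)}{|I|}.
\]
The parent of $I\in\cH$ is not heavy, so $\tau(I)V'(|I|)\le2048|I|^2$, and the last sum is at most $2048\Pi$. By \eqref{eq:Pi} and \eqref{eq:light},
\begin{equation}\label{eq:Eprime}
\cE'\le18\cdot2048\cdot2049\;\cL'.
\end{equation}

\emph{Step 4: an upper bound for $\cL$.} Since $s\ge U$, we have $Y(u)\le F(u)+Y_0(u)$, where
\[
Y_0(u)=\sup_{u\le v\le H}\{Z(v)-Z(u)-U(v)+U(u)\}.
\]
Suppose that the expression in braces is positive at $v$. Choose $y$ with $y/2<Z(v)-Z(u)\le y$. Then the expression is at most $y$, and $U(v)-U(u)<y$. If $I$ is the interval of length $y$ that contains $U(u)$, and $I^+$ is its right neighbor, it follows that $v-u\le\tau(I)+\tau(I^+)$. Writing $\phi_y(t)=\P(\sup_{[0,t]}Z>y/2)$, we conclude that
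\begin{equation}\label{eq:Y0}
\int_0^H\E[Y_0(u)]\,\dd u\le\sum_I|I|\,\tau(I)\,\phi_{|I|}\big(\tau(I)+\tau(I^+)\big)\le2\sum_I|I|\,\tau(I)\,\phi_{|I|}(2\tau(I)).
\end{equation}
The second inequality uses $t_1\phi_y(t_1+t_2)\le t_1\phi_y(2t_1)+t_2\phi_y(2t_2)$.

The intervals contained in members of $\cH$ contribute at most $2\Pi$ to the last sum in \eqref{eq:Y0}. For $I\in\cR$ with $|I|=y$, Lemma \ref{lem:Z}(a) gives
\begin{equation}\label{eq:two}
\phi_y(2\tau(I))\le2\tilde\tau(I)\,\nu(y/4,\infty)+\min\Big\{1,\Big(\frac{16e\,\tilde\tau(I)V(y)}{y^2}\Big)^2\Big\}.
\end{equation}
By \eqref{eq:what}, the first term of \eqref{eq:two} contributes at most
\[
2\int\sum_{y<4b}y\,w(y)\,\nu(\dd b)\le64\,\cE .
\]
For the second term put $M(z)=\sup_{I\ni z}\tilde\tau(I)V(|I|)/|I|$. Since $\sum_yy\min(1,a^2/y^2)\le4a$ for $a\ge0$, its contribution is at most
\[
\int\sum_yy\min\Big\{1,\Big(\frac{16eM(z)}y\Big)^2\Big\}\,\tilde\tau(\dd z)\le64e\int M\,\dd\tilde\tau .
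\]

It remains to bound this integral by $\cE$. The estimate resembles Wolff's inequality in potential theory \cite{HeW}, and has a short direct proof. Let $f_y$ be the step function that equals $\tilde\tau(I)/y$ on each interval $I$ of length $y$. Its dyadic maximal function is
\[
M_y(z)=\sup_{I\ni z,\ |I|\ge y}\tilde\tau(I)/|I|,
\]
which is constant on the same intervals. Doob's $L^2$ inequality gives $\|M_y\|_2\le2\|f_y\|_2$, and hence
\[
\int M_y\,\dd\tilde\tau=\int M_y(z)f_y(z)\,\dd z\le2\|f_y\|_2^2=\frac{2w(y)}y .
\]
Let $x_b$ be the dyadic length with $b\le x_b<2b$. For every $I\ni z$ we have $\tilde\tau(I)\min(b/|I|,1)\le2bM_{x_b}(z)$; if $|I|<x_b$, this is seen by enlarging $I$ to length $x_b$. By the definition of $V$ it follows that $M(z)\le2\int b^2M_{x_b}(z)\,\nu(\dd b)$. Using \eqref{eq:what},
\[
\int M\,\dd\tilde\tau\le4\int b^2\,\frac{w(x_b)}{x_b}\,\nu(\dd b)\le4\cE .
\]

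Collecting these bounds and applying \eqref{eq:F} and \eqref{eq:Pi}, we find
\[
\cL\le\cL'+2\big(2\Pi+64\cE+256e\,\cE\big)\le9\cL'+1520\,\cE .
\]
By \eqref{eq:EE}, \eqref{eq:Eprime} and $K\ge1$, the theorem holds with $C_0=2\cdot10^{11}$.
\end{proof}

\section{Application to the intersection}\label{sec:road}

We now consider the model of \cite[Section 3]{ABN}. A \emph{major stream} is a stationary MMPP with an irreducible background process on finitely many phases and with rate $q_i\ge0$ in phase $i$. Minor-road vehicles arrive independently of it, as in Section \ref{sec:queue}, and are served in order of arrival. The critical gap takes finitely many positive values, the largest being $T_{\max}$, and $p=\P(T=T_{\max})$. All draws of $T$ are independent. We treat B$_1$ as the special case of B$_3$ with $p=1$.

\begin{definition}[Service time]
The vehicle at the head of the queue makes successive attempts. An attempt that begins at time $u$ with critical gap $T$ succeeds if no major vehicle passes in $(u,u+T)$, and the vehicle then departs at time $u+T$. Otherwise a new attempt begins at the first such passage. The service time runs from the beginning of the first attempt until the departure.
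\end{definition}

The \emph{capacity} $c$ is the long-run departure rate of a queue that never empties. We assume that the load $\rho=r/c$ is less than $1$. In steady state, let $W$ be the time from the arrival of a vehicle until its first attempt, and $S$ the time from its arrival until its departure. Let $X$ be the number of minor-road vehicles present at an arbitrary time. By Little's law,
\begin{equation}\label{eq:little}
r\,\E[S]=\E[X],\qquad r\,\E[W]=\E[(X-1)^+].
\end{equation}
We also use two standard facts about the $M/G/1$ workload \cite[Chapter VIII]{As}: for $\theta>r$,
\begin{equation}\label{eq:PK}
\P\Big(\sup_{t\ge0}\{A(t)-\theta t\}>0\Big)=\frac r\theta,\qquad \E\Big[\sup_{t\ge0}\{A(t)-\theta t\}\Big]=\frac{\lambda\E[B^2]}{2(\theta-r)}.
\end{equation}

\subsection{Queue length}

Departure epochs at the intersection depend on the arrivals, so Theorem \ref{thm:core} does not apply directly. We first derive a representation of $X$ in the style of Loynes \cite{Lo}.

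The time reversal of the major stream is again a stationary MMPP, and it has the same law if there are at most two phases. Let an infinite queue face the reversed stream and begin its first attempt at time $0$. Denote its departure epochs by $\sigma_1<\sigma_2<\cdots$ and their counting process by $D(t)$. Any period of length $T_{\max}$ without major vehicles contains a departure. Given the past, such a period starts with probability at least $\exp(-T_{\max}\max_iq_i)$. Service times therefore have exponential tails, with bounds that do not depend on the transition rates of the background process.

\begin{lemma}\label{lem:dual}
For each behavior type, with $A$ and $D$ independent,
\begin{equation}\label{eq:dual}
X\overset d=\sup_{t\ge0}\{A(t)-D(t)\}.
\end{equation}
Moreover, $\Gamma_\theta=\sup_{t\ge0}\{A(t)+\theta t-D(t)\}$ has finite mean for $0\le\theta<c-r$.
\end{lemma}

\begin{proof}
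Let the queue be empty before time $-H$. Condition on the major stream and on the arrival times $-a_1\ge-a_2\ge\cdots$ of the minor vehicles in $[-H,0]$, numbered backward from the last in line.

Consider B$_3$, and let vehicle $k$ have critical gap $T_k$. If its service begins at time $u$, its departure time $g_k(u)$ is the earliest end of an interval of length $T_k$ that lies after $u$ and has no major vehicle in its interior. The map $g_k$ is nondecreasing, so vehicle $j$ departs at time
\[
\max_{k\ge j}\ g_j\circ\cdots\circ g_k(-a_k).
\]
The $k$th term is at most $0$ exactly when nonoverlapping free intervals of lengths $T_k,\dots,T_j$ fit into $[-a_k,0]$ in this order. This can be tested by placing the intervals greedily from the right. It is thus equivalent to $D_j(a_k)\ge k-j+1$, where $D_j$ is the version of $D$ that uses $T_j,T_{j+1},\dots$. Each $D_j$ has the same conditional law as $D$. At least $j$ vehicles are present at time $0$ exactly when vehicle $j$ is present, and this has probability
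\[
\P\big(k-D(a_k)\ge j\text{ for some }k\big)=\P\Big(\sup_{0\le t\le H}\{A(t)-D(t)\}\ge j\Big).
\]
Here $A(t)$ counts the arrivals in $[-t,0]$.

For B$_2$, cut $[-H,0]$ at the passages of major vehicles. Critical gaps are redrawn at each passage, so the queue lengths at the cuts form a Markov chain under our conditioning. Within one piece, B$_2$ coincides with B$_3$. Apply the preceding argument to that piece, treating the $x$ vehicles initially present as arrivals at its left end. The number at its right end is distributed as $\max(\Delta^*,x+\Delta)$, where $\Delta^*$ and $\Delta$ are the supremum and the final value of the increment of $A-D$ along the reversed piece. These pairs are conditionally independent for different pieces. Composing the maps again gives $\sup_{0\le t\le H}\{A(t)-D(t)\}$. Removing the conditioning and letting $H\to\infty$ proves \eqref{eq:dual}.

The same argument, with all vehicles arriving at time $-t$, shows that $D(t)$ has the same distribution for the original and the reversed stream. The long-run rate of $D$ is therefore $c$. Together with the phases at those epochs, the $\sigma_n$ form a Markov additive process with a finite irreducible driving chain and exponentially bounded increments. For $0<\theta_1<c$ the sequence $\theta_1\sigma_n-n$ has negative drift, so its supremum has an exponential tail by Lundberg's inequality \cite[Chapter XIII]{As}. Since
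\begin{equation}\label{eq:lund}
\sup_{t\ge0}\{\theta_1t-D(t)\}\le1+\sup_{n\ge1}\{\theta_1\sigma_n-n\},
\end{equation}
the last assertion follows from \eqref{eq:PK} on choosing $\theta_1$ between $r+\theta$ and $c$.
\end{proof}

\subsection{Comparison of sojourn times}

The process $D$ starts with a fresh attempt, so its increments need not be stationary. The phase, the current critical gap and the age of the current attempt form a Markov process, which has a stationary version because the phases at departures form a finite chain and service times have finite mean. Let $\bar D$ count the departures in this version, defined on the whole time axis, and put
\[
\bar X=\sup_{t\ge0}\{A(t)-\bar D(t)\}.
\]

\begin{lemma}\label{lem:stat}
For each behavior type, $p\,\E[\bar X]\le\E[X]\le4\,\E[\bar X]$.
\end{lemma}

\begin{proof}
We couple $D$ and $\bar D$ on the same major stream. In the stationary system, supply the critical gaps drawn after time $0$ from independent lists. For B$_3$ there is one list, for the drivers behind the current one. For B$_2$ there is one list for the period up to the first major vehicle and one for each later period between major vehicles.

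First let $D$ draw its initial critical gap independently and use the same lists thereafter. With probability $p$, independently of $(A,\bar D)$, this gap is $T_{\max}$. It is then at least as long as the gap of the attempt in progress in the stationary system, which began earlier. For B$_3$, monotonicity of the maps $g_k$ gives $D\le\bar D$. For B$_2$, this inequality holds up to the first major vehicle, and after that the two processes have equal increments. By \eqref{eq:dual}, $\E[X]\ge p\,\E[\bar X]$.

Next let $D$ use the lists from time $0$ on, without an extra draw. The same reasoning gives $D\ge(\bar D-1)^+$. Realizing $X$ by \eqref{eq:dual}, we get $X\le\bar X+1$, so
\begin{equation}\label{eq:plusone}
\E[X]\le2\,\E[\bar X]+\P(X\ge1,\ \bar X=0).
\end{equation}
Extend $A$ to the whole time axis and define the stationary process
\[
\bar X(u)=\sup_{v\ge u}\{A(v)-A(u)-\bar D(v)+\bar D(u)\}.
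\]
As $u$ increases, it can decrease only at epochs of $A$. Let $\sigma$ be the first positive epoch of $\bar D$. On the event in \eqref{eq:plusone} there is no arrival in $(0,\sigma)$, we have $\bar X(u)=0$ on $[0,\sigma)$, and $\bar X(\sigma)\ge1$. Thus $\sigma$ is the left endpoint of a connected component of $\{u:\bar X(u)\ge1\}$.

An arrival in $(\sigma,2\sigma)$ is as likely as one in $(0,\sigma)$, so it has probability at most $\P(\bar X\ge1)$. If there is no such arrival, the component has length at least $\sigma$. Time $0$ then lies in the mirror image of this component in its left endpoint. The mirror images have the same lengths as the components, so by Campbell's formula the expected number of them covering time $0$ is at most $\P(\bar X\ge1)$. The probability in \eqref{eq:plusone} is therefore at most $2\,\P(\bar X\ge1)\le2\,\E[\bar X]$.
\end{proof}

\begin{theorem}\label{thm:upper}
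Let $T$ take finitely many positive values, and let $B$ and $B'$ have finite second moments. For each behavior type, every major stream and every common flow $r<c$,
\[
\E[S]\le\frac Cp\,K(B,B')\,\E[S'],\qquad\text{where }C=4C_0 .
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:core} conditionally on $\bar D$, with $d=\bar D$ on $[0,H]$, and take expectations. By stationarity and monotone convergence,
\[
\frac{\E[\cL]}H=\frac1H\int_0^H\E\Big[\sup_{0\le t\le u}\{A(t)-\bar D(t)\}\Big]\dd u\ \longrightarrow\ \E[\bar X]\qquad(H\to\infty),
\]
and likewise for $B'$. Hence $\E[\bar X]\le C_0K\,\E[\bar X']$. Lemma \ref{lem:stat} and \eqref{eq:little} complete the proof.
\end{proof}

\section{Extremal examples}\label{sec:examples}

We now show that the factor $K$ in Theorem \ref{thm:upper} is necessary and that matching moments does not remove it. The behavior type and the distribution of $T$ are fixed as in Section \ref{sec:road}. The examples use two phases, and phase $i$ is left at rate $\mu_i$.

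Let $G_i$ be the service time against a Poisson stream with rate $q_i$, and let $c_i=1/\E[G_i]$. A service requires a free interval at least as long as the smallest critical gap, so $G_1\to\infty$ in probability as $q_1\to\infty$. Against a Poisson stream the minor road is an $M^X/G/1$ queue. For $\rho_i=r/c_i<1$, its mean number of vehicles is \cite{Bu}
\begin{equation}\label{eq:MXG1}
L_i(B)=\rho_i+\frac{r^2\E[G_i^2]+\rho_i\big(\E[B^2]/\E[B]-1\big)}{2(1-\rho_i)} .
\end{equation}

\subsection{Example 1: two given batch-size distributions}

Suppose that dense periods on the major road allow about $x$ crossings each, and alternate with empty periods in which crossing takes comparatively little time. The total delay of an isolated batch of size $b$ is then roughly proportional to $b\min(b,x)$. This is the origin of \eqref{eq:K}.

\begin{theorem}\label{thm:pair}
For any $B$ and $B'$ with finite second moments there are a two-phase major stream and a common flow $r<c$ such that
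\[
\E[S]\ge0.3\,K(B,B')\,\E[S'].
\]
Moreover, if $\E[S]=\E[S']$ for all two-phase streams and all stable flows, then $B$ and $B'$ have the same distribution.
\end{theorem}

\begin{proof}
We start with a light-traffic limit of the usual single-arrival form (cf.\ \cite{RS}). For a fixed major stream, and with $B$ independent of $D$,
\begin{equation}\label{eq:LT}
\lim_{\lambda\downarrow0}\frac{\E[X]}\lambda=\E\int_0^\infty(B-D(t))^+\,\dd t=\E\sum_{n=1}^B\sigma_n .
\end{equation}
To see this, note that the supremum in \eqref{eq:dual} is at least the positive part of the value at the first batch. Furthermore, a batch of size $b$ at time $t$ raises the running supremum by at most $\min\{b,(b+A(t-)-D(t))^+\}$. Therefore
\[
\int_0^\infty e^{-\lambda t}\,\E[(B-D(t))^+]\,\dd t\le\frac{\E[X]}\lambda\le\E\int_0^\infty\min\{B,(B+A(t)-D(t))^+\}\,\dd t,
\]
where $B$ is also independent of $A$. Let $\lambda$ decrease by thinning a fixed stable input. For that input and $0<\theta<c-r$, the last integral is at most $B(B+\Gamma_\theta)/\theta$, which has finite mean by Lemma \ref{lem:dual}. Dominated convergence gives \eqref{eq:LT}.

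Fix $\zeta\in(0,1)$. Take $q_2=0$ and $\mu_1=\mu_2=\mu$, where $\mu$ solves $\E[e^{-\mu G_1}]=\zeta$. Then $\mu\to0$ as $q_1\to\infty$. We divide $[0,\sigma_n]$ into three parts.
\begin{itemize}
\item With probability $1/2$ the process starts in phase $1$. The part of this first stay that precedes $\sigma_n$ is the minimum of an exponential time and a sum of $n$ independent copies of $G_1$. It contributes $(1-\zeta^n)/(2\mu)$ to $\E[\sigma_n]$.
\item Let $a$ be the expected time spent in phase $2$. A service ends, at the latest, after an uninterrupted period $T_{\max}$ in that phase. The mean time until a Poisson process with rate $\mu$ has been silent for $T_{\max}$ is $(e^{\mu T_{\max}}-1)/\mu$. Hence $a\le n(e^{\mu T_{\max}}-1)/\mu$.
\item The expected number of switches to phase $1$ before $\sigma_n$ is $\mu a$. Each starts a stay with mean $1/\mu$, so these stays contribute at most $a$.
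\end{itemize}
It follows that $0\le2\mu\E[\sigma_n]-(1-\zeta^n)\le4n(e^{\mu T_{\max}}-1)$. By \eqref{eq:little}, \eqref{eq:LT} and $\E[B^2]<\infty$,
\begin{equation}\label{eq:Phi}
\lim_{q_1\to\infty}\ \lim_{r\downarrow0}\ 2\mu\,\E[S]=\Phi_B(\zeta):=\frac1{\E[B]}\,\E\sum_{n=1}^B(1-\zeta^n)=1-\sum_{n\ge1}\frac{\P(B\ge n)}{\E[B]}\,\zeta^n .
\end{equation}
The coefficients of $\Phi_B$ determine the distribution of $B$, which proves the second assertion.

For the first, put $\zeta=e^{-1/x}$. Then $x(1-\zeta^n)$ lies between $(1-e^{-1})\min(n,x)$ and $\min(n,x)$. The sum $\sum_{n\le b}\min(n,x)$ lies between $\frac12b\min(b,x)$ and $b\min(b,x)$. Thus
\[
\frac{\Phi_B(e^{-1/x})}{\Phi_{B'}(e^{-1/x})}\ge\frac{1-e^{-1}}2\cdot\frac{h_B(x)}{h_{B'}(x)} .
\]
Since $(1-e^{-1})/2>0.3$, it suffices to choose $x$ nearly optimal in \eqref{eq:K}, then $q_1$ large, and then $r$ small.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:pair} together give \eqref{eq:main}.

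\subsection{Example 2: equal moments of all orders}

In this example the load is prescribed. The flow is just below the capacity of phase $1$, so ordinary fluctuations of the input cause long queues in that phase. A very large batch, however, takes many phase changes to clear and is served at the average capacity. Variance carried by such batches is therefore much less harmful. Placing variance in rare large jobs is a familiar device, used for instance in \cite{GHDZ}.

We need three lemmas. The first adapts the classical construction of signed measures with prescribed moments; see Boas \cite{Bo}. We write $\delta_b$ for the unit mass at $b$.

\begin{lemma}\label{lem:match}
Let $\alpha$ and $\alpha'$ be finitely supported distributions on the positive integers with the same first two moments, and let $\alpha$ have at least three atoms. For every $a\in(0,1)$ there are distributions $P\ge(1-a)\alpha$ and $P'\ge(1-a)\alpha'$ on the positive integers that have these first two moments and whose moments of every order are finite and equal.
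\end{lemma}

\begin{proof}
For integers $k\ge3$ and $\ell\ge1$, the finite difference
\[
\Delta_{k,\ell}=\frac1{k!\,\ell^k}\sum_{i=0}^k(-1)^{k-i}\binom ki\delta_{(i+1)\ell}
\]
has vanishing moments of orders $0,\dots,k-1$ and $k$th moment $1$. For fixed $k$, we have $\int b^{k-1}\,\dd|\Delta_{k,\ell}|=O(1/\ell)$.

Fix $\varepsilon_0>0$. For $k=3,4,\dots$ in turn, let $a_k$ be minus the $k$th moment of $(1-a)(\alpha-\alpha')+\sum_{3\le j<k}\chi_j$. Put $\chi_k=a_k\Delta_{k,\ell_k}$, with $\ell_k$ so large that $\int b^{k-1}\,\dd|\chi_k|\le\varepsilon_02^{-k}$. Then $\chi=\sum_k\chi_k$ has finite absolute moments of all orders, and every moment of $(1-a)(\alpha-\alpha')+\chi$ vanishes.

Write $\chi=\chi^+-\chi^-$ for the Jordan decomposition. The moments of $\chi^+$ of orders $0,1,2$ are at most $\varepsilon_0$. A Vandermonde system gives a signed measure $\psi$, on three fixed atoms of $\alpha$, with these same three moments. For small $\varepsilon_0$ we have $|\psi|\le a\alpha$. Now take
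\[
P=(1-a)\alpha+\chi^++(a\alpha-\psi),\qquad P'=(1-a)\alpha'+\chi^-+(a\alpha-\psi).\qedhere
\]
\end{proof}

The second lemma bounds the cost of variance that escapes to infinity. We write $X_B$ when the batch size needs to be shown.

\begin{lemma}\label{lem:escape}
Fix the major stream and $\lambda$. Let $B_n$ converge in distribution to $B_\infty$. Suppose that all these batch sizes have mean $m$ and second moment at most $m_2$, and that $r=\lambda m<c$. Then
\[
\E[X_{B_\infty}]\le\liminf_n\E[X_{B_n}]\le\limsup_n\E[X_{B_n}]\le\E[X_{B_\infty}]+\frac{\lambda m_2}{c-r}.
\]
\end{lemma}

\begin{proof}
Let $P_n$ and $P_\infty$ be the batch-size distributions. Construct the input $A_n$ from $A_\infty$ by deleting batches with intensity $\lambda(P_\infty-P_n)^+$ and adding an independent input $A_n^+$ with intensity $\lambda(P_n-P_\infty)^+$. The total rates of deletion and addition tend to $0$. By the Cauchy--Schwarz inequality, so does the flow $r_n$ of $A_n^+$. Realize the queue lengths by \eqref{eq:dual} with a common $D$. Put $\theta=(c-r)/2$, and let $\Gamma_\theta$ refer to $A_\infty$.

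By \eqref{eq:PK}, with probability tending to $1$ we have $A_n^+(t)\le\theta t/2$ for all $t$. Both suprema are then determined on $[0,2\Gamma_\theta/\theta]$. With probability tending to $1$, the inputs also agree on this interval. Hence the event $\Omega_n=\{X_{B_n}\ne X_{B_\infty}\}$ has probability tending to $0$, which gives the lower bound. For the upper bound,
\[
X_{B_n}\le X_{B_\infty}+\Gamma_\theta1_{\Omega_n}+\sup_{t\ge0}\{A_n^+(t)-\theta t\}.
\]
The mean of the middle term tends to $0$ by Lemma \ref{lem:dual}. By \eqref{eq:PK}, the mean of the last term is at most $\lambda m_2/(2(\theta-r_n))$ for large $n$.
\end{proof}

The third lemma is the quasi-stationary limit. It is familiar from queues with fluctuating load \cite{GHSY}, and was noted for the capacity in \cite{ABMN}.

\begin{lemma}\label{lem:slow}
Fix $B$, $q_1$, $q_2$ and positive $\pi_1,\pi_2$ with sum $1$. Put $\mu_1=\mu\pi_2$ and $\mu_2=\mu\pi_1$, and let $\mu\downarrow0$. Then $c\to\pi_1c_1+\pi_2c_2$. If the flow tends to a limit $r\in(0,\min(c_1,c_2))$, then $\E[X_B]\to\pi_1L_1(B)+\pi_2L_2(B)$.
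\end{lemma}

\begin{proof}
During a stay in phase $i$, the departures coincide with a delayed renewal process with increments distributed as $G_i$. The delay has uniformly bounded mean and $\E[G_i^2]<\infty$. Given the past, the expected number of departures in the stay is therefore $c_i/\mu_i+O(1)$, uniformly. Dividing the sum over the two phases by $1/\mu_1+1/\mu_2$ gives the limit of $c$.

Suppose first that the flow equals $r$ for all $\mu$, and choose $r<\theta_0<\theta_1<\min(c_1,c_2)$. For a sufficiently small $a>0$ we have $\E[e^{a(\theta_1G_i-1)}]<1$ for $i=1,2$. A service time that starts in phase $i$ converges in distribution to $G_i$, with uniform exponential tails. For small $\mu$ the same inequality therefore holds for the actual service times, and $e^{a(\theta_1\sigma_n-n)}$ is a supermartingale. By \eqref{eq:lund}, $\sup_u\{\theta_1u-D(u)\}$ has an exponential tail uniformly in small $\mu$. Now
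\[
A(t)-D(t)\le\sup_u\{A(u)-\theta_0u\}+\sup_u\{\theta_1u-D(u)\}-(\theta_1-\theta_0)t .
\]
Hence the suprema in \eqref{eq:dual} are uniformly integrable, and the times at which they are attained form a tight family. On a bounded time interval, the probability of a phase change tends to $0$. Conditioning on the initial phase gives the limit of $\E[X_B]$. Converging flows are covered as well, because $\E[X_B]$ is nondecreasing in the flow and \eqref{eq:MXG1} is continuous in it.
\end{proof}

\begin{theorem}\label{thm:moments}
Fix the behavior type and a critical gap with finitely many positive values. Let $\rho\in(0,1)$, $\kappa>1$ and $\varepsilon>0$. There are batch sizes $B$ and $B'$ with
\[
\E[B^k]=\E[B'^k]<\infty\quad(k=1,2,\dots),\qquad \E[B^2]=\kappa\E[B]^2,
\]
and a two-phase major stream, such that at load $\rho$
\[
\E[W]\ge(\kappa-\varepsilon)\,\E[W']\qquad\text{and}\qquad \E[S]\ge(\kappa-\varepsilon)\,\E[S'].
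\]
\end{theorem}

\begin{proof}
Take $q_2=0$ and $q_1$ so large that $c_1<\rho c_2$. Let $v=\operatorname{Var}(G_1)/\E[G_1]^2$, and choose an integer $m\ge2$ with
\begin{equation}\label{eq:m}
\frac{\kappa m+v}{m+v}>\kappa-\varepsilon .
\end{equation}
For large integers $n$ define
\[
\alpha_n=(1-\omega_n)\,\delta_m+\omega_n\Big(\frac{n-m}{n-1}\,\delta_1+\frac{m-1}{n-1}\,\delta_n\Big),\qquad \omega_n=\frac{(\kappa-1)m^2}{(m-1)(n-m)}\in(0,1).
\]
Each $\alpha_n$ has three atoms, mean $m$ and second moment $\kappa m^2$, and $\alpha_n$ converges weakly to $\delta_m$. Fix one admissible $n_0$, and let $B_*$ have distribution $\alpha_{n_0}$. Apply Lemma \ref{lem:match} to $\alpha_{n_0}$ and $\alpha_n$ with $a=1/n$. This gives batch sizes $B_n$ and $B_n'$ with all moments equal, with mean $m$ and with second moment $\kappa m^2$. In distribution, $B_n\to B_*$ and $B_n'\to m$.

For small $\eta>0$ define $\pi_1=1-\pi_2$ by
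\[
\rho\,(\pi_1c_1+\pi_2c_2)=(1-\eta)\,c_1 .
\]
Since $c_1<c_1/\rho<c_2$, the value $\pi_1$ has a limit in $(0,1)$ as $\eta\downarrow0$. Use the switching rates of Lemma \ref{lem:slow} and the flow $r=\rho c$. Write $X_m$ for the queue length with constant batch size $m$, and consider
\[
Q=\frac{\E[X_{B_*}]-1}{\E[X_m]+\kappa m\rho/(1-\rho)} .
\]
As $\mu\downarrow0$, the flow tends to $(1-\eta)c_1$, and Lemma \ref{lem:slow} gives the limits of both expectations. Next let $\eta\downarrow0$. By \eqref{eq:MXG1}, $L_2$ stays bounded, while
\[
2\eta L_1(B_*)\to\kappa m+v,\qquad 2\eta L_1(m)\to m+v .
\]
By \eqref{eq:m} we can therefore fix $\eta$, and then $\mu$, so that $Q>\max(\kappa-\varepsilon,0)$.

The major stream is now fixed, and $\lambda\kappa m^2/(c-r)=\kappa m\rho/(1-\rho)$. Lemma \ref{lem:escape} gives
\[
\liminf_{n\to\infty}\frac{\E[X_{B_n}]-1}{\E[X_{B_n'}]}\ge Q .
\]
By \eqref{eq:little}, the fraction on the left is a lower bound for the ratio of the mean waiting times and for the ratio of the mean sojourn times. Take $B=B_n$ and $B'=B_n'$ with $n$ large.
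\end{proof}

\subsection{Consequences for approximations}

Fix the behavior type, the distribution of $T$, a load $\rho\in(0,1)$ and $\kappa>1$. For $2\le k\le\infty$, let $R_k$ be the supremum of $\E[S]/\E[S']$ at load $\rho$. It is taken over all major streams and all pairs of batch sizes that satisfy $\E[B^2]=\kappa\E[B]^2$ and have finite, equal moments up to order $k$.

\begin{corollary}\label{cor:R}
For every $2\le k\le\infty$, we have $\kappa\le R_k\le C(1+\kappa)/p$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:moments}. For the upper bound, let $m$ be the common mean. Clearly $h_B(x)\le\min(x,\kappa m)$. The function $xb^2/(b+x)$ is convex in $b$ and at most $b\min(b,x)$, so Jensen's inequality gives $h_{B'}(x)\ge xm/(m+x)$. Hence $K(B,B')\le1+\kappa$, and Theorem \ref{thm:upper} applies.
\end{proof}

Consider any approximation of $\E[S]$ that may use complete information about the major stream, the drivers and the flow, but sees $B$ only through its moments. The interpolation formula of \cite[Section 4.3]{ABN} is of this kind. Such an approximation returns the same value for the two systems of Theorem \ref{thm:moments}, so for one of them it is too large or too small by a factor of at least $\sqrt{\kappa-\varepsilon}$. The same holds for approximations of $\E[W]$.

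Conversely, for a given intersection and flow, take the geometric mean of the supremum and the infimum of $\E[S]$ over all batch sizes with the given first two moments. By Corollary \ref{cor:R}, this value is correct within a factor $\sqrt{C(1+\kappa)/p}$. For fixed $p$, the best possible worst-case error factor is thus of order $\sqrt\kappa$, and using more moments does not change this order.

\begin{remark}
A third moment does help when it is small. Suppose that the first two moments of $B$ and $B'$ agree, and put $\beta=\E[B^2]/\E[B]$ and $\gamma=\E[B']\,\E[B'^3]/\E[B'^2]^2$. Apply Jensen's inequality to $x/(b+x)$ under the distribution of $B'$ weighted by $b^2$. This gives $h_{B'}(x)\ge\beta x/(x+\gamma\beta)$. Since $h_B(x)\le\min(x,\beta)$, we get $K(B,B')\le1+\gamma$. By Theorem \ref{thm:upper}, for fixed $p$ the ratio of the mean sojourn times can grow without bound only if both $\kappa$ and $\gamma$ do.
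\end{remark}

\begin{thebibliography}{99}

\bibitem{ABMN} Abhishek, M.~Boon, M.~Mandjes and R.~N\'u\~nez-Queija. Congestion analysis of unsignalized intersections: The impact of impatience and Markov platooning. arXiv:1802.06732, 2018.

\bibitem{ABN} Abhishek, M.~Boon and R.~N\'u\~nez-Queija. Applications of the $M^X/\text{semi-Markov}/1$ queue to road traffic. arXiv:1812.02406, 2018.

\bibitem{ABNht} Abhishek, M.~Boon and R.~N\'u\~nez-Queija. Heavy-traffic analysis of the $M^X/\text{semi-Markov}/1$ queue. arXiv:1812.02404, 2018.

\bibitem{As} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd edition. Springer, 2003.

\bibitem{Be} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45, 1962.

\bibitem{Bo} R.~P. Boas. The Stieltjes moment problem for functions of bounded variation. \emph{Bull. Amer. Math. Soc.}, 45:399--404, 1939.

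\bibitem{Bu} P.~J. Burke. Delays in single-server queues with batch input. \emph{Oper. Res.}, 23:830--833, 1975.

\bibitem{CZ} A.~P. Calder\'on and A.~Zygmund. On the existence of certain singular integrals. \emph{Acta Math.}, 88:85--139, 1952.

\bibitem{GHDZ} V.~Gupta, M.~Harchol-Balter, J.~G. Dai and B.~Zwart. On the inapproximability of $M/G/K$: why two moments of job size distribution are not enough. \emph{Queueing Syst.}, 64:5--48, 2010.

\bibitem{GHSY} V.~Gupta, M.~Harchol-Balter, A.~Scheller-Wolf and U.~Yechiali. Fundamental characteristics of queues with fluctuating load. In \emph{Proc. ACM SIGMETRICS/Performance}, 2006.

\bibitem{GO} V.~Gupta and T.~Osogami. On Markov--Krein characterization of the mean waiting time in $M/G/K$ and other queueing systems. \emph{Queueing Syst.}, 68:339--352, 2011.

\bibitem{HeW} L.~I. Hedberg and T.~H. Wolff. Thin sets in nonlinear potential theory. \emph{Ann. Inst. Fourier}, 33(4):161--187, 1983.

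\bibitem{HW} D.~Heidemann and H.~Wegmann. Queueing at unsignalized intersections. \emph{Transportation Res. B}, 31:239--263, 1997.

\bibitem{Kl} M.~J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.}, 8:350--367, 1980.

\bibitem{Lo} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem{RS} M.~I. Reiman and B.~Simon. Open queueing systems in light traffic. \emph{Math. Oper. Res.}, 14:26--59, 1989.

\bibitem{Sh} Y.~Shmalo. Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084, 2026.

\end{thebibliography}

\end{document}
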